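# Memory Gain of Polar Codes under a Decoder that Ignores the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard memoryless successive cancellation (SC) decoder is studied on binary-input channels whose noise has memory. No interleaver is used, and the information set is chosen for the true noise. For stationary, exponentially mixing noise with an integrable single-letter log-likelihood ratio, we first show that this decoder achieves at least the symmetric capacity $I(W)$ of the ideally interleaved channel. The block error probability at large length $L$ is at most $2^{-L^\beta}$ for any $\beta<1/2$. On every Gilbert-Elliott channel with positive memory, distinct crossover probabilities and mean error rate below $1/2$, its best rate lies strictly between $I(W)$ and the capacity. For rare bursts of bit errors generated by a finite-state chain, the fraction of the memory gain that it recovers tends to one. Finally, if a finite-state channel varies increasingly slowly and its bursts destroy the signal, the SC decoder matched to the burst-free state approaches the full symmetric information rate.

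## I. Introduction

Polar codes achieve the symmetric capacity of binary-input memoryless channels [1]. Their SC decoder maps each output to a log-likelihood ratio (LLR) and combines these numbers in pairs, in $O(L\log L)$ operations. Physical noise, however, often arrives in bursts. The usual remedy is an interleaver, which replaces the channel by its memoryless marginal $W$. This gives up the *memory gain* $C-I(W)$, where $C$ is the symmetric information rate of the actual channel.

Şaşoğlu and Tal [3] and Shuval and Tal [4] proved fast polarization for large classes of processes with memory. The corresponding decoder uses the joint law of the noise, for instance through a trellis [5]. Qi and Wang [2] studied the subchannels under Markov noise and argued that polarization removes the loss caused by neglecting memory, even without prior knowledge of the noise. Their mutual informations belong to the true subchannels, so they too describe a decoder that uses the joint law.

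In this paper, we ask what happens when the decoder really does neglect the memory. *Can the unmodified memoryless SC decoder collect any of the memory gain?*

The closest theory concerns memoryless channels. Alsan [6] and Alsan and Telatar [7] obtained achievable rates for mismatched SC decoding, and Chisnevski, Tal and Shamai [8] analyzed its min-sum version. For noise with memory, Bourassa, Tremblay and Poulin [9] simulated the memoryless decoder with codes designed for a memoryless channel, and An, Médard and Duffy [10] dispensed with the interleaver by making the decoder aware of bursts. We know of no earlier theorem in which the memoryless SC decoder exceeds $I(W)$.

Our contributions are as follows.

- **Theoretical aspects:** Under exponential mixing and an integrability condition, SC decoding treats small LLRs as erasures, whatever noise produced them (Lemma 4). This extends the lower bound of [6], [7] to noise with memory, including continuous-state Markov noise (Theorems 1 and 2). On Gilbert-Elliott (GE) channels with positive memory, distinct crossover probabilities and mean error rate below $1/2$, the decoder obtains part of the memory gain but never all of it (Theorem 3).
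- **Practical insights:** In two limits of finite-state models, the whole gain is obtained. For rare error bursts, the redundancy is optimal to first order (Theorem 4). For long bursts that destroy the signal, the decoder designed for the burst-free channel approaches $C$ (Theorem 5 and Corollary 1). As in [6], the noise law is needed to select the information set. The decoder keeps no model of the memory.

Section II formulates the problem. Section III proves the general coding theorems, and Section IV evaluates the memory gain. Section V discusses extensions, and Section VI concludes.

*Notations:* $\log$ has base 2, $h$ is the binary entropy function, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. A binary word $b$ has length $|b|$ and weight $w(b)$. The word $B=B_1B_2\cdots$ consists of independent fair bits. $\Pr$ refers to $B$, while $\mathbb P$ and $\mathbb E$ refer to the channel.

## II. Preliminaries

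### A. Polar codes and settings

Let $\{N_t\}$ be stationary and independent of the input, and let $Y_t=\chi(X_t,N_t)$ for a fixed map $\chi$. A channel state can be included in $N_t$. The block length is $L=2^l$ and $X_1^L=U_1^LG_L$, where $G_L$ is the matrix of [1] including its bit reversal. Thus the first decoding layer combines adjacent outputs.

The frozen bits are uniform and known to the receiver, so the $X_t$ are independent and uniform. Let $W$ be the channel from $X_1$ to $Y_1$, and let $C=\lim_L L^{-1}I(X_1^L;Y_1^L)$.

**Definition 1.** A *blind decoder* is given by a metric $\ell:\mathcal Y\to\mathbb R$ and one of the rules
$$f(x,y)=2\tanh^{-1}\!\big(\tanh\tfrac x2\tanh\tfrac y2\big)\ \ \text{(exact)},\qquad f(x,y)=\operatorname{sgn}(xy)\min(|x|,|y|)\ \ \text{(min-sum)}.$$
It runs the SC recursion of [1] on $\ell(Y_1),\dots,\ell(Y_L)$ with the updates $f(x,y)$ and $(-1)^{\hat u}x+y$. It decides by sign and breaks ties by fair coins. The *standard decoder* uses the exact rule and $\ell(y)=\ln\frac{W(y|0)}{W(y|1)}$. The *blind capacity* $C_{\rm b}$ of a blind decoder is the supremum of the rates at which suitable information sets give vanishing block error probability.

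Fano's inequality gives $C_{\rm b}\le C$. Put $\Lambda_t=(-1)^{X_t}\ell(Y_t)$ and, starting from the empty word, define
$$\Lambda^{b0}_t=f(\Lambda^b_{2t-1},\Lambda^b_{2t}),\qquad \Lambda^{b1}_t=\Lambda^b_{2t-1}+\Lambda^b_{2t}.\tag{1}$$
We omit the subscript when $t=1$. Identify the index $i$ with the $l$-bit expansion $b$ of $i-1$. Since $f$ is odd in each argument, induction shows that the statistic for $U_i$ is $(-1)^{U_i}\Lambda^b$ when all earlier decisions are correct. The probability of correct decoding with information set $\mathcal A$ is therefore
$$\mathbb E\prod_{b\in\mathcal A}\Big(\mathbf 1[\Lambda^b>0]+\tfrac12\mathbf 1[\Lambda^b=0]\Big).\tag{2}$$

A stationary process is *$K$-mixing* if, for every $g\ge0$,
$$|\mathbb P(F\cap F')-\mathbb P(F)\mathbb P(F')|\le\alpha(g):=Ke^{-g/K}$$
whenever $F$ depends on the times $t\le0$ and $F'$ on the times $t>g$.

**Assumption 1.** Throughout, $\mathbb E|\Lambda|<\infty$ and $\{\Lambda_t\}$ is $K$-mixing for some $K$.

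Each process $\{\Lambda_t^b\}$ then satisfies Assumption 1 with the same $K$. The mixing condition is inherited from the noise. It holds for geometrically ergodic Markov noise, and for noise modulated by a finite irreducible aperiodic chain.

**Example 1.** Consider the additive Markov noise of [2], in which $(N_0,N_1)$ is bivariate Student with $\nu$ degrees of freedom and correlation parameter $|\varrho|<1$. The standard metric is bounded. Given $N_0=x$ with $|x|\to\infty$, the ratio $N_1/x$ converges in law and in moments of order $\nu/2$ to a variable $A$ with density proportional to $(1-2\varrho a+a^2)^{-(\nu+2)/2}$. The substitution $a\mapsto1/a$ gives $\mathbb E|A|^\nu=1$, so $\mathbb E|A|^{\nu/2}<1$. Hence $1+|x|^{\nu/2}$ has geometric drift toward a compact set. The transition density is positive and continuous, so the chain is geometrically ergodic [13, Thm. 15.0.1] and Assumption 1 holds.

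### B. Main problems

We ask whether $C_{\rm b}\ge I(W)$ for the standard decoder, whether this inequality is strict, and when $C_{\rm b}$ is close to $C$. The difficulty is that the SC statistics cease to be true LLRs after the first layer. Mutual information and Bhattacharyya parameters of the true subchannels therefore do not describe the decoder, and we study (1) directly.

## III. Convergence of $\{D_n\}$

Let $\phi(x)=\log(1+e^{-x})$ for the exact rule and $\phi(x)=x_-$ for the min-sum rule. In both cases $\phi(x)\ge x_-$. Define
$$D=\mathbb E\phi(\Lambda),\qquad D^b=\mathbb E\phi(\Lambda^b),\qquad D_n=D^{B_1^n}.$$
For the standard decoder, $D=H(X_1|Y_1)=1-I(W)$.

The first lemma is the path-metric identity of list decoding [11], whose averaged memoryless form is used in [6]. It holds pointwise, so it needs no independence.

**Lemma 1.** *For both rules, $\phi(f(x,y))+\phi(x+y)=\phi(x)+\phi(y)$. Hence $\{D_n\}$ is a nonnegative martingale.*

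*Proof.* For the exact rule, use
$$e^{-f(x,y)}=\frac{e^{-x}+e^{-y}}{1+e^{-x-y}}.\tag{3}$$
For the min-sum rule, replace $(x,y)$ by $(\lambda x,\lambda y)$ in the exact identity, divide by $\lambda$ and let $\lambda\to\infty$. ∎

For the exact rule, (3) also gives
$$|f(x,y)|\le\min(|x|,|y|),\qquad e^{-|f(x,y)|}\le e^{-|x|}+e^{-|y|}.\tag{4}$$
Thus the two rules differ by at most $\ln2$, and both satisfy $f(x,y)\ge\min(x,y)-1$.

**Lemma 2.** *Let $\sigma$ have length $m$ and weight $w$. Let $x^\sigma$ be obtained from real inputs $x_1,\dots,x_{2^m}$ by (1), and let $a\ge0$.*

*(a) We have $x^\sigma\ge2^w(a-m)-\sum_t(a-x_t)_+$.*

*(b) Combine the flags $\mathbf 1[x_t<a]$ by OR at the zeros of $\sigma$ and by AND at its ones, obtaining $e^\sigma$. Then $x^\sigma\ge a(1-e^\sigma)-\sum_t(x_t)_--(2^m-1)$.*

*(c) Combine the flags $\mathbf 1[|x_t|>a]$ by AND at the zeros and by OR at the ones. If $|x^\sigma|>2^wa$, the final flag is 1, and at least $2^{m-w}$ input flags are 1.*

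*Proof.* Use induction on $m$. At a zero, (a) and (b) follow from $f(x,y)\ge\min(x,y)-1$, and (c) follows from $|f(x,y)|\le\min(|x|,|y|)$. At a one, add the two inductive inequalities for (a) and (b), and use $|x+y|\le2\max(|x|,|y|)$ for (c). ∎

**Lemma 3.** *(a) Let $\{E_t\}$ be a binary $K$-mixing process, combined in either of the ways in Lemma 2, and put $z_n=\mathbb P(E^{B_1^n}=1)$. For every $\eta>0$ there is $k_*(K,\eta)$ such that $\Pr[z_k\le\eta]\ge1-z_0-\eta$ for all $k\ge k_*$.*

*(b) If $|b|=k$ and $\mathbb P(\Lambda^b\in F)=\eta$, then the probability that at least $2r$ of $\Lambda^b_1,\dots,\Lambda^b_{2^m}$ lie in $F$ is at most $2^{mr}(\eta^r+r\alpha(2^k))$.*

*Proof.* (a) The OR and the AND of two bits have the same sum as the bits, so $z_n$ is a martingale. We compare three blocks, as in [3, Lemma 10]. With $b=B_1^n$,
$$|z_{n+1}-z_n|=\tfrac12\mathbb P(E_1^b\ne E_2^b)\ge\tfrac14\mathbb P(E_1^b\ne E_3^b)\ge\tfrac12\big(z_n(1-z_n)-\alpha(2^n)\big).$$
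Let $\omega_n$ be the mean of $z_n(1-z_n)$. Then $\omega_n-\omega_{n+1}\ge\frac14(\omega_n-\alpha(2^n))_+^2$, so $\omega_n\to0$ at a speed depending only on $K$. Finally, $\Pr[z_k\le\eta]\ge1-z_0-\omega_k/\eta$.

(b) Among any $2r$ positions, $r$ have the same parity and are thus separated by whole blocks. There are at most $2^{mr}$ such choices. Apply the mixing bound $r-1$ times to each. ∎

**Definition 2.** An infinite word $b$ is *confident* if, for some $c>0$,
$$\mathbb P\big(\Lambda^{b_1^n}<c\,2^{w(b_1^n)}\big)\to0\qquad(n\to\infty).$$
Let $R=\Pr[B\text{ is confident}]$, and let $R^b$ be the same quantity for the process $\{\Lambda^b_t\}$.

By definition,
$$R^{B_1^n}=\Pr[B\text{ is confident}\mid B_1^n],\qquad R=2^{-k}\sum_{|b|=k}R^b.\tag{5}$$
The next lemma is the main tool. It says that values below a threshold cost no more than erasures, provided the threshold is large compared with the conserved quantity $D$.

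**Lemma 4.** *For every $K$ and $\gamma>0$ there is $\delta(K,\gamma)>0$ such that, for either rule and every integrable $K$-mixing process,*
$$a\ge\frac{1+D}{\delta(K,\gamma)}\quad\Longrightarrow\quad R\ge\mathbb P(\Lambda\ge a)-\gamma.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *For either rule, every rate below $R$ and every $\beta<1/2$, there are information sets with block error probability at most $2^{-L^\beta}$ for all large $L$. In particular, $C_{\rm b}\ge R$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *For the exact rule and every $k\ge0$,*
$$C_{\rm b}\ge R\ge2^{-k}\sum_{|b|=k}(1-D^b)_+.$$
*For the standard decoder, this reads*
$$C_{\rm b}\ge R\ge I(W)+2^{-k}\sum_{|b|=k}(D^b-1)_+.\tag{6}$$

*Proof.* Almost surely $D_n$ has a limit $D_\infty$, and every word $1^r$ occurs infinitely often in $B$. By (5) and Lévy's zero-one law, $R^{B_1^n}$ almost surely tends to the indicator that $B$ is confident. Fix $B$ with these properties and with $D_\infty<1$. We show that it is confident.

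Choose $\kappa>0$ with $D_n\le1-2\kappa$ for large $n$, and $M>0$ with $\phi(M)\le\kappa$. Since $\phi(\min(x,M))\le\phi(x)+\kappa$, Jensen's inequality gives
$$\mathbb E\min(\Lambda^{B_1^n},M)\ge2\zeta,\qquad 2\zeta:=\phi^{-1}(1-\kappa)>0.$$
An average of $2^r$ such truncated variables is at most $M$ and has mean at least $2\zeta$. It is therefore at least $\zeta$ with probability at least $\zeta/M$. Whenever $n$ is large and $B_{n+1}^{n+r}=1^r$, we obtain
$$\mathbb P\big(\Lambda^{B_1^{n+r}}\ge2^r\zeta\big)\ge\zeta/M,\qquad D_{n+r}\le1.$$
Fix $r$ with $2^r\zeta\ge2/\delta(K,\zeta/(2M))$. Lemma 4 gives $R^{B_1^{n+r}}\ge\zeta/(2M)$ infinitely often, so $B$ is confident.

By Fatou's lemma and Markov's inequality, $R\ge\Pr[D_\infty<1]\ge(1-D)_+$. Apply this to each $\{\Lambda_t^b\}$ and use (5). Equation (6) follows because the average of the $D^b$ is $1-I(W)$. ∎

**Remark 1.** For discrete memoryless channels, the bound in Theorem 2 is [7, Eq. (22)]. With memory, (6) shows that an ideal interleaver cannot improve the asymptotic rate of the standard decoder. It also locates the gain. Memory can make the decoder so overconfident at an index that $D^b>1$. Freezing that index costs one bit and removes more than one bit of the conserved total.

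**Remark 2.** The Bhattacharyya parameter of a true subchannel is at most $2\sqrt{\mathbb P(\Lambda^b\le0)}$. In Example 1, an asymptotic fraction at least $I(W)$ of these parameters is thus below $2^{-L^\beta}$. On that fraction, this improves the polynomial upper bound stated in [2].

## IV. Characteristics of the Memory Gain

In this section, $\{S_t\}$ is a stationary finite-state chain with transition matrix $P$ and stationary row vector $\pi>0$. In the first two subsections, $Y_t=X_t\oplus N_t$, and given the states the $N_t$ are independent Bernoulli$(p_{S_t})$. Then $C$ is the capacity and equals one minus the entropy rate of the noise. With $p=\sum_s\pi_sp_s$, we have $I(W)=1-h(p)$, and the standard decoder has
$$\Lambda_t=\lambda(1-2N_t),\qquad\lambda=\ln\frac{1-p}{p}.$$

### A. Fixed Gilbert-Elliott channels

**Theorem 3.** *Let $P=\mu I+(1-\mu)\mathbf 1\pi$ with $0<\mu<1$. Suppose that the $p_s$ are not all equal and that $p<1/2$. Then the standard decoder satisfies*
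$$I(W)<C_{\rm b}<C.$$

*Proof.* See Appendix C. ∎

With two states, this is the GE channel with positive memory $\mu$.

**Remark 3.** For a fixed channel of this kind, no increase of the block length eliminates the loss from ignoring memory. The conclusion of [2] thus does not carry over to a decoder that actually ignores it. The next two results give limits in which it does.

### B. Rare bursts

Let state 0 be error-free, and let $P(0,s)=\epsilon q_s$ for $s\ne0$, where $q$ is a fixed probability vector. The other rows of $P$ and all $p_s$ are fixed, and the chain is irreducible. A *burst* is a maximal run of nonzero states. Its length $\tau$ and its number of errors $\Gamma$ have a joint law that does not depend on $\epsilon$. We assume $\mathbb E\Gamma>0$.

**Lemma 5.** *Apply the min-sum recursion to $2^j$ inputs in $\{\pm1\}$, of which $\Gamma$ are negative, and call the outputs $v^b$. Then*
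$$\sum_{b:\,v^b<0}\min\big(|v^b|,\,2^{w(b)}-1\big)\ge\Gamma-1.$$

*Proof.* The $v^b$ are integers with $|v^b|\le2^{w(b)}$, and $\sum_b(v^b)_-=\Gamma$ by Lemma 1. It suffices to show that at most one word has $v^b=-2^{w(b)}$. For such a word, all intermediate values must have their maximal modulus.

We use induction on $j$, the case $j=0$ being trivial. If some pair in the first layer has unequal signs, the sequence of pair sums contains a zero. No word beginning with 1 then qualifies, and the induction hypothesis applies to the sequence of pair products. If every pair has equal signs, the pair products are all $+1$. No word beginning with 0 then qualifies, and the hypothesis applies to the halved pair sums. ∎

**Theorem 4.** *In this model, as $\epsilon\to0$, the standard decoder satisfies*
$$1-C_{\rm b}\sim1-C\sim\mathbb P(\Gamma\ge1)\,\epsilon\log\frac1\epsilon,\qquad\text{whereas}\qquad1-I(W)\sim\mathbb E[\Gamma]\,\epsilon\log\frac1\epsilon.$$
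*In particular, if $\mathbb P(\Gamma\ge2)>0$, then*
$$\frac{C_{\rm b}-I(W)}{C-I(W)}\to1.$$

*Proof.* See Appendix D. ∎

To first order, the decoder pays once for each burst containing an error, although its model charges for every error.

**Example 2.** Take one burst state with crossover probability $1/2$ and mean burst length 10. Then $\mathbb E\Gamma=5$ and $\mathbb P(\Gamma\ge1)=10/11$. As $\epsilon\to0$, removing the interleaver and reselecting the information set divides the required redundancy by $5.5$.

### C. Long bursts

Now let state $s$ select an arbitrary binary-input memoryless channel $W_s$. Let $P=I+\epsilon Q$, where $Q$ is a fixed irreducible generator with $|Q_{ss}|\le1$. Fix either rule and a metric that is integrable in every state. Let $R_s$ be the rate of Definition 2 for this decoder on $W_s$ alone.

**Theorem 5.** *In this model,*
$$\liminf_{\epsilon\to0}C_{\rm b}\ge\sum_s\pi_sR_s.$$

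*Proof.* Fix $0<\gamma<1$ and choose $k$ with $\gamma/2<2^k\epsilon\le\gamma$. As $\epsilon\to0$, we have $P^{2^k}-e^{2^k\epsilon Q}\to0$. The entries of $e^{tQ}$ are bounded away from zero for $\gamma/2\le t\le\gamma$. By Doeblin's bound, all processes $\{\Lambda_t^b\}$ with $|b|=k$ are therefore $K$-mixing, with $K$ independent of small $\epsilon$.

The number $D$ does not depend on $\epsilon$, and by Lemma 1 we have $D^b\le D/\gamma$ for all but a fraction $\gamma$ of these words. Put $a=(1+D/\gamma)/\delta(K,\gamma)$. Lemma 4 and (5) give
$$R\ge2^{-k}\sum_{|b|=k}\mathbb P(\Lambda^b\ge a)-2\gamma\ge(1-\gamma)\sum_s\pi_s\,2^{-k}\sum_{|b|=k}\mathbb P_s(\Lambda^b\ge a)-2\gamma,$$
where $\mathbb P_s$ refers to $W_s$. The last step uses that the state equals $s$ throughout the block with probability at least $\pi_s(1-\gamma)$.

As $\epsilon\to0$, the threshold $a$ stays fixed and $k\to\infty$. For almost every word that is confident for $W_s$, we have $\mathbb P_s(\Lambda^{b_1^k}\ge a)\to1$. Apply Fatou's lemma and Theorem 1, and let $\gamma\to0$. ∎

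**Corollary 1.** *In the setting of Theorem 5, suppose that either*

*(i) the rule is exact and the metric is the LLR of $W_0$; or*

*(ii) the outputs are binary, state 0 is error-free, the rule is min-sum and $\ell(y)=(-1)^y$.*

*Then*
$$\limsup_{\epsilon\to0}(C-C_{\rm b})\le\sum_{s\ne0}\pi_sI(W_s).$$
*If $I(W_s)=0$ for all $s\ne0$, both $C_{\rm b}$ and $C$ tend to $\pi_0I(W_0)$.*

*Proof.* In case (i), $R_0\ge I(W_0)$ by Theorem 2. In case (ii), $\Lambda^b=2^{w(b)}$ on $W_0$, so $R_0=1$. Revealing the states to the receiver gives $C\le\sum_s\pi_sI(W_s)$. ∎

**Example 3.** Suppose a binary channel is error-free half of the time and outputs fair coins otherwise. Ideal interleaving gives $1-h(1/4)\approx0.189$. As the bursts lengthen, the min-sum decoder approaches rate $1/2$ without using any channel parameter.

**Example 4.** Send $\pm1$ through Gaussian noise of variance $\sigma_0^2$, interrupted by bursts of variance $\sigma_1^2$. With the exact rule and the unclipped metric $2y/\sigma_0^2$, the limiting gap to $C$ is at most $\frac{\pi_1}2\log(1+\sigma_1^{-2})$. This bound vanishes as the bursts grow stronger.

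## V. Extensions and Future Directions

### A. General cases

Theorems 1 and 2 use only Assumption 1. They therefore cover Markov noise of any finite order whose vector chain is geometrically ergodic, as well as exponentially mixing noise that is not Markov. The shared random frozen bits can be replaced by a fixed choice, by averaging.

### B. Future research directions

We have not found an exact expression for $C_{\rm b}$ on a fixed GE channel, and Theorem 3 gives no explicit size for the gain. In Theorems 4 and 5, the block length tends to infinity before $\epsilon$ tends to zero, so the length needed to see the gain remains to be determined. It is also open how much of the gain survives when one information set must serve several burst distributions.

## VI. Conclusion

Under Assumption 1, the standard SC decoder loses no rate when the interleaver is removed, provided the information set is chosen for the true noise. On the GE channels of Theorem 3, it recovers a positive but incomplete part of the memory gain. For rare error bursts, and for long signal-destroying bursts with the decoders of Corollary 1, memoryless SC decoding recovers the whole gain in the limit.

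## Appendix A: Proof of Lemma 4

We first polarize the flags of Lemma 2(b). We then show that the surviving values keep growing over successive windows of layers, in the spirit of the bootstrapping in [12].

*Constants.* Let $m_j=J+j$ for $j\ge0$, and cut a random infinite word into windows of lengths $m_0,m_1,\dots$. By Hoeffding's inequality, we can choose $J$ so that, with probability at least $1-\gamma/3$, every window $j$ has at least $m_j/3$ ones. We also require
$$7\sum_j2^{-m_j/3}\le\tfrac12,\qquad\eta:=4^{-J}/16\le\gamma/3.$$
Put $k_j=k+m_0+\dots+m_{j-1}$. Choose $k\ge k_*(K,\eta)$ so that $16^{m_j}\alpha(2^{k_j})\le2^{-8}$ for all $j$. Then choose $\delta$ so that $2^{k+1}\delta\le\eta$ and, for all $j$,
$$2\delta\,2^{-(k_j-k)/3}\le\min\Big(\frac{2^{-m_j/3}}{m_j},\ \frac{\gamma\,8^{-m_j}}{384}\Big).\tag{A.1}$$
This is possible because $k_j-k$ grows quadratically and $m_j$ linearly. All choices depend only on $K$ and $\gamma$.

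*Choice of words.* Let $z_n$ correspond to the flags $\mathbf 1[\Lambda_t<a]$. Consider the words for which $z_k\le\eta$, the windows after position $k$ have the required numbers of ones, and $\sup_nD_n\le3(1+D)/\gamma$. By Lemma 3(a) and the maximal inequality for nonnegative martingales, they have probability at least $\mathbb P(\Lambda\ge a)-\gamma$. We show that each such word $b$ is confident.

*Induction.* Define
$$A_j=\tfrac a2\,2^{w(b_{k+1}^{k_j})},\qquad\theta_j=1-7\sum_{i<j}2^{-m_i/3}\ge\tfrac12,\qquad\eta_j=\mathbb P\big(\Lambda^{b_1^{k_j}}<\theta_jA_j\big).$$
Since $(1+D)/A_j\le2\delta\,2^{-(k_j-k)/3}$, (A.1) gives
$$m_j/A_j\le2^{-m_j/3},\qquad2^{m_j}D_{k_j}/A_j\le4^{-m_j}/128.$$
We claim that $\eta_j\le4^{-m_j}/8$. By Lemma 2(b) and Markov's inequality,
$$\eta_0\le z_k+2^{k+1}(1+D)/a\le2\eta=4^{-m_0}/8.$$

Window $j$ has $2^{m_j}$ inputs and weight $w\ge m_j/3$. Suppose that at most three inputs are below $\theta_jA_j$ and none is below $-A_j$. By Lemma 2(a), the output is at least
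$$2^w(\theta_jA_j-m_j)-6A_j\ge\theta_{j+1}A_{j+1}.$$
Lemma 3(b) with $r=2$ and Markov's inequality now give
$$\eta_{j+1}\le4^{m_j}\big(\eta_j^2+2\alpha(2^{k_j})\big)+2^{m_j}\frac{D_{k_j}}{A_j}\le4^{-m_j}\Big(\frac1{64}+\frac1{128}+\frac1{128}\Big)=\frac{4^{-m_{j+1}}}8.$$

Finally, let $k_j\le n<k_{j+1}$. Outside an event of probability at most $2^{m_j}\eta_j\to0$, all inputs of window $j$ are at least $A_j/2$. Since $m_j\le A_j/4$, Lemma 2(a) then gives $\Lambda^{b_1^n}\ge a\,2^{-k-3}\,2^{w(b_1^n)}$. Hence $b$ is confident. ∎

## Appendix B: Proof of Theorem 1

Fix $\gamma>0$ and $0<\beta<\beta_0<\beta_1<\beta_2<1/2$. Choose $c>0$ so that the words that are confident with constant $c$ have probability at least $R-\gamma$. Choose $M\ge c$ with $\mathbb P(|\Lambda|>M)\le\gamma$.

Use windows $m_j=J+j$ and positions $k_j$ as in Appendix A, with new constants $J$ and $k$. Put
$$r_j=\lceil2^{\beta_1m_j}\rceil,\qquad\xi_j=4J\,2^{\beta_0(k_j-k)}.$$
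For large $J$, with probability at least $1-\gamma$, every window $j$ has at least $\beta_2m_j$ zeros and at least $\beta_2m_j$ ones. For large $J$ we also have, for all $j$,
$$4M\sum_ir_i2^{-\beta_2m_i}\le\frac c4,\qquad\xi_j\ge2m_j,\qquad r_j\xi_j\ge4\xi_{j+1},\qquad r_j\xi_{j+1}\ge3\xi_{j+2}.$$
In particular, $2r_j\le2^{\beta_2m_j}$.

Next choose $k$ so large that $r_j2^{m_jr_j}\alpha(2^{k_j})\le2^{-3\xi_{j+2}}$ for all $j$. This is possible because $(m_jr_j+\xi_{j+2})2^{-(k_j-k)}$ is bounded in $j$. We also take $k$ so large that, with probability at least $R-4\gamma$, the prefix $b=B_1^k$ satisfies
$$\mathbb P(\Lambda^b<c2^{w(b)})\le2^{-\xi_0},\qquad\mathbb P(|\Lambda^b|>M2^{w(b)})\le2^{-2\xi_1},\qquad2^{-w(b)}\sum_jm_j2^{-\beta_2(k_j-k)}\le\frac c4.$$
The first condition follows from confidence, the second from Lemmas 2(c) and 3(a), and the third from $w(B_1^k)\to\infty$.

Fix an infinite word $b$ with such a prefix and such windows. These words have probability at least $R-5\gamma$. Let $w_j=w(b_1^{k_j})$, $c_0=c$ and
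$$c_{j+1}=c_j-m_j2^{-w_j}-4Mr_j2^{-\beta_2m_j}\ge c/2.$$
Define
$$\eta_j=\mathbb P\big(\Lambda^{b_1^{k_j}}<c_j2^{w_j}\big),\qquad\eta_j'=\mathbb P\big(|\Lambda^{b_1^{k_j}}|>M2^{w_j}\big).$$
If fewer than $2r_j$ inputs of window $j$ are below $c_j2^{w_j}$ and none is below $-M2^{w_j}$, Lemma 2(a) shows that its output is at least $c_{j+1}2^{w_{j+1}}$. Together with Lemmas 2(c) and 3(b), this gives
$$\eta_{j+1}\le(2^{m_j}\eta_j)^{r_j}+2^{-3\xi_{j+2}}+2^{m_j}\eta_j',\qquad\eta_{j+1}'\le(2^{m_j}\eta_j')^{r_j}+2^{-3\xi_{j+2}}.$$
If $\eta_j\le2^{-\xi_j}$ and $\eta'_j\le2^{-2\xi_{j+1}}$, the right-hand sides are at most $3\cdot2^{-3\xi_{j+1}/2}\le2^{-\xi_{j+1}}$ and $2\cdot2^{-3\xi_{j+2}}\le2^{-2\xi_{j+2}}$. Both bounds therefore hold for all $j$.

For $k_j\le l<k_{j+1}$, Lemma 2(a) and $c_j2^{w_j}>m_j$ yield
$$\mathbb P(\Lambda^{b_1^l}\le0)\le2^{m_j}\eta_j\le2^{-\xi_j/2}.$$
Here $\xi_j\ge2^{\beta_0(l-k-m_j)}$ and $m_j=O(\sqrt l)$, so this is at most $2^{-L^\beta}/L$ for large $l$. The selected words have at least $(R-5\gamma)L$ prefixes of length $l$. Use them as the information set and apply the union bound in (2). ∎

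## Appendix C: Proof of Theorem 3

For the lower bound, (6) shows that one word with $D^b>1$ suffices. We find one of the form $1^k0^m$.

*Step 1: the zero-drift tilt is below $1/2$.* Put
$$g_s(u)=(1-p_s)e^{-u\lambda}+p_se^{u\lambda},\qquad\mathsf M(u)=P\operatorname{diag}(g_s(u)).$$
For $T=\Lambda_1+\dots+\Lambda_n$ we have $\mathbb Ee^{-uT}=\pi\mathsf M(u)^n\mathbf 1$. For real $u$, let $\rho(u)$ be the Perron eigenvalue of $\mathsf M(u)$. The eigenvector equation shows that $\rho>\mu\max_sg_s$ and
$$(1-\mu)\sum_s\pi_s\Psi(g_s,\rho)=1,\qquad\Psi(g,\rho)=\frac g{\rho-\mu g}.\tag{C.1}$$
Here $\Psi_g>0$, $\Psi_{gg}>0$ and $\Psi_\rho<0$. Differentiating (C.1), we see that $\rho'$ has the sign of $\sum_s\pi_s\Psi_g(g_s,\rho)g_s'$.

At $u=0$ this sum is negative, because all $g_s=1$ and $p<1/2$. At $u=1/2$ we have $\sum_s\pi_sg_s'=0$, while $g_s'$ and $\Psi_g(g_s,\rho)$ both increase strictly with $p_s$. Their covariance under $\pi$ is positive, so $\rho'(1/2)>0$.

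Thus $\rho$ attains its minimum on $[0,1/2]$ at some $u_*\in(0,1/2)$, with $\rho(u_*)<1$ and $\rho'(u_*)=0$. Differentiating (C.1) again and using $g_s''>0$ gives $\rho''(u_*)>0$.

*Step 2: sums are overconfident.* Let $n=2^k\ge2$, so that $T=\Lambda^{1^k}\in2\lambda\mathbb Z$. Let $\Theta$ be the closed interval centered at 0 on which $e^{2\mathrm i\lambda\theta}$ runs once around the unit circle. By Fourier inversion, for $x\in2\lambda\mathbb Z$,
$$e^{-u_*x}\,\mathbb P(T=x)=\frac1{|\Theta|}\int_\Theta e^{\mathrm i\theta x}\,\pi\mathsf M(u_*+\mathrm i\theta)^n\mathbf 1\,d\theta.$$

We use Wielandt's theorem [14, Thm. 8.4.5]: a matrix dominated entrywise in modulus by a positive matrix $\mathsf M$ has smaller spectral radius, unless it is a unimodular multiple of a diagonal unitary conjugate of $\mathsf M$. In that exceptional case, the diagonal entries would give $g_s(u_*+\mathrm i\theta)=e^{\mathrm i\varphi}g_s(u_*)$ for all $s$. Averaging over $\pi$ and using $0<p<1$ would force $e^{2\mathrm i\lambda\theta}=1$. The spectral radius is therefore below $\rho(u_*)$ on $\Theta\setminus\{0\}$.

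Near zero, the leading eigenvalue is $\rho(u_*)-\frac12\rho''(u_*)\theta^2+O(\theta^3)$. Laplace's method now gives $a_n=c\,\rho(u_*)^nn^{-1/2}\to0$, with $c>0$, such that
$$\frac{\mathbb P(T=x)}{a_ne^{u_*x}}\to1\quad\text{for each }x\in2\lambda\mathbb Z,$$
and these ratios are bounded uniformly in $x$ and $n$.

Let $\Delta=\tanh(T/2)$ and $d_r=\mathbb E(1-\Delta^r)$ for $r=1,2$. Since $0<u_*<1$, dominated convergence gives $d_r=O(a_n)$. Pairing $x$ with $-x$ and using $u_*<1/2$,
$$\frac{d_1-d_2}{a_n}\to\sum_{x\in2\lambda\mathbb Z,\ x>0}2\tanh\tfrac x2\,\cosh(u_*x)\,\big(\tanh\tfrac x2-\tanh(u_*x)\big)>0.\tag{C.2}$$

*Step 3: check layers amplify the overconfidence.* Define $\mathsf A_r(s,s')=\mathbb E[\Delta^r\mathbf 1[S_n=s']\mid S_0=s]$. The matrix $P^n-\mathsf A_r$ is nonnegative and $\pi(P^n-\mathsf A_r)\mathbf 1=d_r$, so its entries are $O(a_n)$.

The matrices $P^n=\mathbf 1\pi+\mu^n(I-\mathbf 1\pi)$ have fixed eigenprojections and a uniform spectral gap. Perturbing the simple eigenvalue 1 shows that $\mathsf A_r$ has a simple dominant eigenvalue $\rho_r=1-d_r+O(a_n^2)$. By (C.2), we can fix $k$ with $0<\rho_1<\rho_2$.

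For $b=1^k0^m$, the variable $\Pi=\tanh(\Lambda^b/2)$ is the product of the values of $\Delta$ in $2^m$ consecutive blocks. Hence $\mathbb E\Pi^r=\pi\mathsf A_r^{2^m}\mathbf 1$. It follows that $\mathbb E\Pi=O(\rho_1^{2^m})$, while $\mathbb E\Pi^2\ge(\min_s\pi_s)\rho_2^{2^m}$ because $\mathsf A_2$ is nonnegative. Since $\ln(1+x)\le x-x^2/4$ on $(-1,1]$, for large $m$ we have
$$(1-D^b)\ln2=\mathbb E\ln(1+\Pi)\le\mathbb E\Pi-\tfrac14\mathbb E\Pi^2<0.$$
This proves $C_{\rm b}>I(W)$.

*Step 4: the upper bound.* Form a noise $N'$ by swapping each pair $(N_{2t-1},N_{2t})$ independently with probability $1/2$. Both operations in (1) are symmetric, so (2) is the same for $N'$ as for $N$.

Put $V_t=N_{2t-1}+N_{2t}\in\{0,1,2\}$. Then
$$H(N_1'^{\,L})=H(V_1^{L/2})+\tfrac L2\mathbb P(V_1=1),\qquad H(N_1^L)\le H(V_1^{L/2})+\tfrac L2H(N_2|V_1,V_2)+1.$$
Fano's inequality for the channel with noise $N'$ gives
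$$C_{\rm b}\le C-\tfrac12\big[\mathbb P(V_1=1)-H(N_2|V_1,V_2)\big].$$
The bracket is nonnegative. If it were zero, $N_2$ would be uniform given $V_1=1$ and $V_2$, which would imply $\mathbb E[(N_2-N_1)V_2]=0$. But $\operatorname{Cov}(N_0,N_t)=\mu^t\operatorname{Var}_\pi(p_s)$ for $t\ge1$, so this expectation equals $(\mu-\mu^3)\operatorname{Var}_\pi(p_s)>0$. Hence $C_{\rm b}<C$. ∎

## Appendix D: Proof of Theorem 4

We have $\pi_0=(1+\epsilon\mathbb E\tau)^{-1}$ and $p=\pi_0\epsilon\mathbb E\Gamma$. This gives the asymptotics of $1-I(W)=h(p)$, and it shows that $e^\lambda$ is of order $1/\epsilon$.

*Converse.* Fix $J$, and let $u=\mathbb P(N_1^J\ne0\mid S_0=0)$, so that $u\le J\epsilon$. Counting the paths with a single burst, contained in $[1,J]$, gives
$$u\ge(1-\epsilon)^J\epsilon J\,\mathbb E\big[\mathbf 1[\Gamma\ge1](1-\tau/J)_+\big].$$
The entropy rate of the noise is at least $J^{-1}H(N_1^J|S_0)\ge J^{-1}\pi_0h(u)$. Letting $\epsilon\to0$ and then $J\to\infty$,
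$$\liminf_{\epsilon\to0}\frac{1-C}{\epsilon\log(1/\epsilon)}\ge\mathbb P(\Gamma\ge1).\tag{D.1}$$

*Achievability.* Fix $j$ and $0<\gamma<1$, and choose $n$ with $\gamma/2<2^n\epsilon\le\gamma$. Divide $[1,2^n]$ into $M=2^{n-j}=O(e^\lambda)$ sub-blocks of length $2^j$. Implied constants below may depend on $j$ and $\gamma$, but not on $\epsilon$.

Let $G$ be the event that $S_0=0$, exactly one burst starts in $[1,2^n]$, and this burst lies inside one sub-block. On $G$, let $v^b$, for $|b|=j$, be the outputs of Lemma 5 for the signs $1-2N_t$ in that sub-block.

The min-sum rule is homogeneous, is 1-Lipschitz in each argument, and differs from the exact rule by less than 1. By induction, the exact output of that sub-block along $b$ is within $2^j$ of $\lambda v^b$. Likewise, the output of every other sub-block is within $2^j$ of $\lambda2^{w(b)}$.

If $v^b<0$ and $\epsilon$ is small, exactly one of these $M$ outputs is negative. Then $\Lambda^{b0^{n-j}}<0$, and repeated use of (4) gives
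$$-\Lambda^{b0^{n-j}}\ge-\ln\big(e^{-\lambda|v^b|}+Me^{-\lambda2^{w(b)}}\big)-2^j\ge\lambda\min\big(|v^b|,2^{w(b)}-1\big)-O(1).$$
Since $\phi(x)\ge x_-/\ln2$, Lemma 5 shows that on $G$
$$\sum_{|b|=j}\phi\big(\Lambda^{b0^{n-j}}\big)\ge\frac\lambda{\ln2}(\Gamma-1)_+-O(1).$$

A burst of length $\tau$ fits inside a sub-block at no fewer than $2^n(1-\tau2^{-j})_+$ starting positions. Each position contributes probability at least $\pi_0(1-\epsilon)^{2^n}\epsilon\ge\pi_0(1-\gamma)\epsilon$, multiplied by the probability of the burst realization. Apply (6) at length $n$, keeping only the $2^j$ words $b0^{n-j}$. As $2^{-n}=O(\epsilon)$, we obtain
$$C_{\rm b}-I(W)\ge\pi_0(1-\gamma)\frac{\epsilon\lambda}{\ln2}\,\mathbb E\big[(\Gamma-1)_+(1-\tau2^{-j})_+\big]-O(\epsilon).$$

Divide by $\epsilon\log(1/\epsilon)$. Let $\epsilon\to0$, and then $j\to\infty$ and $\gamma\to0$. Since $\mathbb E\Gamma-\mathbb E(\Gamma-1)_+=\mathbb P(\Gamma\ge1)$,
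$$\limsup_{\epsilon\to0}\frac{1-C_{\rm b}}{\epsilon\log(1/\epsilon)}\le\mathbb P(\Gamma\ge1).$$
Together with (D.1) and $C_{\rm b}\le C$, this proves the theorem. ∎
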